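\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exam}[thm]{Example}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{The Sharp Memory Thresholds for Ergodic Linear-Quadratic Optimal Control Problems with Random Periodic Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

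\begin{abstract}
Wu and Zhang studied ergodic linear-quadratic problems whose random periodic coefficients forget the past at the start of each period. They showed that mean-square exponential stabilizability yields a bounded solution to the stochastic Riccati equation and an optimal bounded feedback. We let the coefficients depend on the whole Brownian past and find exactly how much memory this conclusion tolerates. As in their work, the coefficients are bounded, the quadratic cost is uniformly positive definite, and the control does not enter the diffusion. Suppose that noise older than $l$ periods changes the system matrices by $O(\eps_l)$ in the supremum norm, with $\eps_l\in(0,1]$ nonincreasing. The conclusion holds for all such systems with a bounded random periodic stabilizer if and only if $\liminf\eps_l^{1/l}=0$. If the stabilizer obeys the same memory bound, the exact condition becomes $\sum l^{-2}\log(1/\eps_l)=\infty$. Beyond each threshold we construct a two-dimensional stabilizable system for which no bounded stabilizing random periodic feedback is optimal. For a scalar state, $\eps_l\to0$ is enough.
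\end{abstract}

\section{Introduction}

In linear-quadratic (LQ) control with constant coefficients and positive definite weights, one stabilizing feedback is enough to solve the long-run problem. It produces a solution to the Riccati equation, and that solution produces an optimal feedback. With random coefficients the Riccati equation is a backward stochastic differential equation (BSDE), whose finite horizon theory is due to Bismut \cite{bi}, Peng \cite{pe} and Tang \cite{ta}. Stability then has two meanings. The second moment of the state may decay on average over the past, or it may decay conditionally on the past with deterministic constants.

The general theory uses the conditional meaning. Guatteri and Masiero \cite{gm1,gm2} assume a conditional finite cost bound and boundedness of the minimal Riccati solution. Lin and Touzi \cite{lt} treat general bounded coefficients under a uniform conditional bound on the optimal cost (their Assumption A2). Wu and Zhang \cite{wz} assume only averaged exponential decay under some bounded feedback. For random periodic coefficients they deduce that the Riccati solution is bounded and that an optimal bounded feedback exists.

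The Brownian motion in \cite{wz} starts at time $0$. An adapted random periodic coefficient can then use only the noise of the current period, so its restrictions to different periods are independent. In particular, the stationary coefficients of that model are constants. With a two-sided noise, which is the setting of \cite{gm2} and the usual one for random periodicity in the sense of Zhao and Zheng \cite{zz}, the coefficients may remember the whole past. We ask how much of this memory the results of \cite{wz} can bear.

There are two exact answers. We keep the other hypotheses of \cite{wz}: bounded data, uniformly positive definite weights, no control in the diffusion, and bounded random periodic feedbacks. Let the influence on the system matrices of noise older than $l$ periods be $O(\eps_l)$ in the supremum norm. If the given stabilizer is arbitrary, the Riccati solution is bounded and the problem is solvable throughout this class if and only if
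\begin{equation}\tag{SE}\label{SE}
\liminf_{l\to\infty}\eps_l^{1/l}=0
\end{equation}
(Theorem \ref{thmSE}). Thus no exponential rate of forgetting is sufficient. If the stabilizer has the same memory bound as the system, the exact condition is
\begin{equation}\tag{DC}\label{DC}
\sum_{l\ge1}\frac{\log(1/\eps_l)}{l^2}=\infty,
\end{equation}
which has the form of the Denjoy--Carleman condition (Theorem \ref{thmDC}). It admits the rate $e^{-l/\log l}$ and excludes $e^{-l/\log^2l}$. It is also the exact condition for the two meanings of stability to agree. The positive statements verify the conditional hypotheses of \cite{gm2,lt} from an averaged one, and they cover nonconstant stationary coefficients. The counterexamples are two-dimensional, which is the least possible dimension. In them the infimum over bounded stabilizing feedbacks is finite and is not attained. We make no claim about controls with unbounded gains.

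Several ideas come from elsewhere. The passage from a conditional cost bound to an optimal feedback is essentially known \cite{gm1,lt,wz}. Resampling the past is a standard coupling; see W.~B.~Wu \cite{wu}. Comparing matrix products along nearby orbits is central to Kalinin's work on H\"older cocycles \cite{ka}. Our second example suppresses growth by small perturbations which exchange two directions, as in Bochi \cite{bo1}. It is close in spirit to the examples of Walters \cite{wa} and Bochi \cite{bo2}, which concern Lyapunov exponents of continuous cocycles.

Section 2 introduces the memory classes and compares the two notions of stability. Section 3 formulates the control problem and reduces its cost to one period. Section 4 bounds the solution to the Riccati equation. Section 5 constructs the two examples. Section 6 shows that they have no optimal control and proves the two theorems.

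\section{Mean-square exponential stability under fading memory}

Let $(\Omega,\PP)$ be the two-sided Wiener space, with one-dimensional coordinate process $W$ and shifts $\theta_t\omega=\omega(t+\cdot)-\omega(t)$. Let $\F_{s,t}$ be the completed $\sigma$-field of the increments in $[s,t]$. Put $\F_t=\F_{-\infty,t}$ and $\E_t=\E(\cdot|\F_t)$. We write $|\cdot|$ for Euclidean and operator norms and $\|\cdot\|_p$ for $L^p$ norms. The constant $c$ may vary between occurrences. By Brownian scaling we take the period to be $1$, and we call $[k,k+1)$ period $k$.

\begin{defn}
A process $f$ is \emph{random periodic} if $f_{t+1}=f_t\circ\theta_1$. Let $\B$ be the space of bounded, progressively measurable, random periodic processes. The \emph{memory} of $f\in\B$ at depth $l\ge0$ is
\[
\mathfrak m_l(f)=\inf\big\{\|f-g\|_\infty:\ g\in\B,\ g|_{[0,1)}\text{ is }(\F_{-l,t})_t\text{-progressively measurable}\big\}.
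\]
A \emph{rate} is a nonincreasing sequence $\eps=(\eps_l)_{l\ge0}$ in $(0,1]$. We put $\B^\eps=\{f\in\B:\mathfrak m_l(f)=O(\eps_l)\}$.
\end{defn}

The class $\B^\eps$ is closed under sums and products. The coefficients of \cite{wz} are those with $\mathfrak m_0=0$.

\begin{exam}
For $g\in L^1(0,\infty)$, the process $f_t=\int_0^\infty g(s)\tanh(W_{t-s}-W_{t-s-1})\d s$ is stationary, and $\mathfrak m_l(f)\le\int_{l-1}^\infty|g|$ for $l\ge1$. A Gaussian kernel gives a rate satisfying \eqref{SE}. An exponential kernel gives a rate satisfying \eqref{DC}.
\end{exam}

For $n\times n$ matrices $A,C\in\B$, let $\Phi_{t,s}$, $t\ge s$, be the fundamental matrix:
\[
\d\Phi_{t,s}=A_t\Phi_{t,s}\d t+C_t\Phi_{t,s}\d W_t,\qquad\Phi_{s,s}=I.
\]
Since the coefficients are bounded, for every $q\ge2$,
\begin{equation}\label{crude}
(\E_s|\Phi_{t,s}|^q)^{1/q}\le c\,e^{c_q(t-s)}.
\end{equation}

\begin{defn}
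The pair $[A,C]$ is \emph{stable} if $\E|\Phi_{t,0}|^2\le ce^{-\lambda t}$ for some $c,\lambda>0$ and all $t\ge0$. It is \emph{conditionally stable} if $\E_s|\Phi_{t,s}|^2\le ce^{-\lambda(t-s)}$ a.s.\ for some $c,\lambda>0$ and all $t\ge s$.
\end{defn}

Stability is the notion used in \cite{wz}. The additional lower bound required there holds automatically, because It\^o's formula gives $\E_s|\Phi_{t,s}x|^2\ge e^{-2\|A\|_\infty(t-s)}|x|^2$.

\begin{lem}\label{lemp}
If $[A,C]$ is stable, there are $p>2$ and $\lambda>0$ such that $\|\Phi_{t,s}\|_p\le ce^{-\lambda(t-s)}$ for all $t\ge s$.
\end{lem}
\begin{proof}
For $s=0$, interpolate between the decay in $L^2$ and \eqref{crude} with $q=4$, taking $p$ close to $2$. Periodicity covers integer $s$. For other $s$, factor through time $\lceil s\rceil$ and use \eqref{crude} and H\"older's inequality with a slightly smaller $p$.
\end{proof}

We shall resample the past as follows. Let $W'$ be an independent two-sided Brownian motion, and let $\widetilde W$ equal $W'$ on $(-\infty,0]$ and $W$ on $[0,\infty)$. Write $\widetilde f=f(\widetilde W)$ and $\mathscr G_t=\F_t\vee\sigma(W')$. Then $\widetilde W$ is a Brownian motion independent of $\F_0$, and
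\begin{equation}\label{resample}
|f_t-\widetilde f_t|\le2\mathfrak m_l(f)\qquad\text{for a.e. }t\ge l,\text{ a.s.}
\end{equation}
For $t\ge0$ the increments after $t$ are independent of $\mathscr G_t$. Hence a deterministic bound on $\E_tf$ also bounds $\E(f|\mathscr G_t)$ and $\E(\widetilde f|\mathscr G_t)$.

Let $[A,C]$ be stable and let $\Phi'$ be the fundamental matrix of any pair in $\B$. The conditional H\"older inequality, Lemma \ref{lemp} and \eqref{crude} give
\begin{equation}\label{holder}
\big(\E_0|\widetilde\Phi_{t,l}\Phi'_{l,0}|^2\big)^{1/2}\le c\,e^{c_1l-\lambda(t-l)},\qquad t\ge l\ge0,
\end{equation}
with $c,c_1$ independent of $t$ and $l$.

\begin{prop}\label{propDC}
Let $A,C\in\B^\eps$ and let $[A,C]$ be stable. Assume either \eqref{DC}, or that $n=1$ and $\eps_l\to0$. Then $[A,C]$ is conditionally stable.
\end{prop}
\begin{proof}
Put $\beta_N=\|\E_0|\Phi_{N,0}|^2\|_\infty^{1/2}$. Conditioning and periodicity give $\beta_{N+N'}\le\beta_N\beta_{N'}$. In view of \eqref{crude}, it suffices to find $N$ with $\beta_N<1$.

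Assume \eqref{DC}, and suppose that $\beta_N\ge1$ for all $N$. For $l<N$ we have the telescoping identity
\[
\Phi_{N,0}=\widetilde\Phi_{N,l}\Phi_{l,0}+\sum_{k=l}^{N-1}\Phi_{N,k+1}\big(\Phi_{k+1,k}-\widetilde\Phi_{k+1,k}\big)\widetilde\Phi_{k,l}\Phi_{l,0}.
\]
By \eqref{resample} and Gronwall's inequality, $\E(|\Phi_{k+1,k}-\widetilde\Phi_{k+1,k}|^2|\mathscr G_k)\le c\eps_l^2$ for $k\ge l$. Condition each summand successively on $\mathscr G_{k+1}$, $\mathscr G_k$, $\mathscr G_l$ and $\F_0$. Together with \eqref{holder} this gives
\[
\beta_N\le c\,e^{c_1l-\lambda(N-l)}+c\,\eps_l\,\beta_l\sum_{k=l}^{N-1}\beta_{k-l}\beta_{N-k-1}.
\]
Fix an integer $d\ge2$ with $c_1<\lambda(d-1)$. Take $l=\lceil N/d\rceil$ and put $\psi(N)=\log(1/\eps_l)$. For large $N$ the first term is at most $1/2\le\beta_N/2$. So there are integers $N_1=l$ and $N_2,N_3\ge0$, with sum $N-1$, such that
\begin{equation}\label{recur}
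\log\beta_N\le\log(cN)-\psi(N)+\sum_{i=1}^3\log\beta_{N_i}.
\end{equation}
Since $\sqrt{1/d}+\sqrt{1-1/d}>1$, for large $N$ we also have
\begin{equation}\label{roots}
\sum_{i=1}^3\sqrt{N_i}\ge\sqrt l+\sqrt{N-1-l}\ge\sqrt N+\log(cN).
\end{equation}
Let both inequalities hold for $N>N_0$.

Set $J(N)=\sum_{i=1}^N\psi(i)/i^2$. Then $J(N)\to\infty$ by \eqref{DC}. As $\psi$ is nonnegative and nondecreasing,
\begin{equation}\label{Jineq}
N_i\big(J(N)-J(N_i)\big)\le\psi(N).
\end{equation}
Choose $c_0$ so that
\begin{equation}\label{induct}
\log\beta_N\le N\big(c_0-\tfrac13J(N)\big)-\sqrt N
\end{equation}
for $0\le N\le N_0$. Let $N>N_0$ and assume \eqref{induct} for all smaller indices. Then \eqref{recur}--\eqref{Jineq} yield
\[
0\le\log\beta_N\le(N-1)\big(c_0-\tfrac13J(N)\big)-\sqrt N.
\]
This forces $J(N)<3c_0$, and then \eqref{induct} holds for $N$. By induction $J$ is bounded, a contradiction.

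Now let $n=1$. The exponential formula and \eqref{resample} show that $\Phi_{N,l}/\widetilde\Phi_{N,l}$ has conditional $L^q$ norm at most $e^{c\eps_lN}$, with $c$ depending on $q$. H\"older's inequality for three factors gives $\beta_N\le c\exp(cl+c\eps_lN-\lambda(N-l))$. Fix $l$ with $c\eps_l<\lambda$ and let $N\to\infty$.
\end{proof}

\section{Random periodic states and the ergodic cost}

Consider the state equation in $\mathbb R^n$, with a control in $\mathbb R^m$,
\begin{equation}\label{state}
\d X_t=(A_tX_t+B_tu_t+b_t)\d t+(C_tX_t+\sigma_t)\d W_t,
\end{equation}
and the running cost
\[
F(t,x,u)=\ip{Q_tx}{x}+2\ip{S_tx}{u}+\ip{R_tu}{u}+2\ip{q_t}{x}+2\ip{\rho_t}{u}.
\]
Let $F^0$ be the quadratic part of $F$. The \emph{homogeneous equation} is \eqref{state} with $b=\sigma=0$. A \emph{stabilizer} is a process $\Theta\in\B$ such that $[A+B\Theta,C]$ is stable. We use the assumptions of \cite{wz}, read on the two-sided space.

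\begin{ass}
\textbf{(A1)} All the coefficients belong to $\B$, and $Q,R$ are symmetric.\\
\textbf{(A2)} $R\ge\delta I$ and $Q-S^\top R^{-1}S\ge\delta I$ for some $\delta>0$.\\
\textbf{(A3)} A stabilizer exists.
\end{ass}

Let $\mathbb U$ be the set of pairs $(\Theta,v)$ with $\Theta$ a stabilizer and $v\in\B$. For such a pair, let $X^x$ solve \eqref{state} with $X^x_0=x$ and $u^x=\Theta X^x+v$, and put
\[
\mathcal E(x;\Theta,v)=\liminf_{T\to\infty}\frac1T\E\int_0^TF(t,X_t^x,u_t^x)\d t.
\]

\noindent\textbf{Problem (CL-LQE).} Minimize $\mathcal E(x;\Theta,v)$ over $\mathbb U$.

\medskip
We call the problem \emph{solvable} if the infimum is attained. The reduction of the cost to one period needs no condition on the memory.

\begin{prop}\label{propper}
Assume \textup{(A1)} and let $(\Theta,v)\in\mathbb U$. Equation \eqref{state} with $u=\Theta X+v$ has an adapted random periodic solution $X$ on $\mathbb R$, with $\sup_t\|X_t\|_r<\infty$ for some $r>2$. For every $x$, we have $\|X_t^x-X_t\|_2\to0$ as $t\to\infty$, and
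\begin{equation}\label{oneperiod}
\mathcal E(x;\Theta,v)=\E\int_0^1F(t,X_t,u_t)\d t.
\end{equation}
\end{prop}
\begin{proof}
Let $\Psi$ be the closed-loop fundamental matrix, let $p$ be given by Lemma \ref{lemp}, and fix $r\in(2,p)$. Let $\Xi_k$ be the value at time $k$ of the closed-loop solution started from $0$ at time $k-1$. Then $\Xi_k=\Xi_0\circ\theta_k$ has all moments. By H\"older's inequality, $\|\Psi_{t,i}\Xi_i\|_r\le ce^{-\lambda(t-i)}$ for $t\ge i$.

Hence $X_k=\sum_{i\le k}\Psi_{k,i}\Xi_i$ converges in $L^r$. It satisfies $X_k=X_0\circ\theta_k$ and $X_{k+1}=\Psi_{k+1,k}X_k+\Xi_{k+1}$. Solving the equation between consecutive integers gives $X$. For $t\ge0$,
\[
X_t^x-X_t=\Psi_{t,0}x-\sum_{i\le0}\Psi_{t,i}\Xi_i,
\]
which tends to $0$ in $L^2$. Since $F$ is quadratic with coefficients in $\B$, \eqref{oneperiod} follows.
\end{proof}

\section{Bounded solutions to stochastic Riccati equations}

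The stochastic Riccati equation of the problem is
\begin{equation}\label{ric}
\begin{aligned}
\d K={}&-\big(KA+A^\top K+C^\top KC+LC+C^\top L+Q\\
&\qquad-(B^\top K+S)^\top R^{-1}(B^\top K+S)\big)\d t+L\,\d W.
\end{aligned}
\end{equation}
A \emph{bounded solution} is an adapted random periodic solution $(K,L)$ with $K$ bounded and positive semidefinite and $\E\int_0^1|L_t|^2\d t<\infty$.

We recall the finite horizon theorem \cite{bi,pe,ta}, applied conditionally on the past. Under (A1) and (A2), equation \eqref{ric} on $[s,N]$ with terminal value $0$ has a unique solution $(K^N,L^N)$ with $K^N\ge0$ bounded and $L^N$ square integrable. Put $\Theta^N=-R^{-1}(B^\top K^N+S)$. For square integrable solutions $(X,u)$ of the homogeneous equation,
\begin{equation}\label{square}
\E_s\int_s^NF^0\d t=\ip{K^N_sX_s}{X_s}+\E_s\int_s^N\big|R^{1/2}(u-\Theta^NX)\big|^2\d t.
\end{equation}
This identity follows from It\^o's formula, so it also holds in the filtration $(\mathscr G_t)$.

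Write $\Pi^N$ for $K^N$ when $F^0=|x|^2+|u|^2$, and put $\gamma_N=\|\Pi_0^N\|_\infty^{1/2}$ for integers $N\ge0$. These numbers are finite and nondecreasing. Their boundedness is the uniform stabilizability of \cite{lt}. The next proposition adapts the arguments of \cite{gm1,lt,wz} to our setting.

\begin{prop}\label{propver}
Assume \textup{(A1)} and \textup{(A2)}. Equation \eqref{ric} has a bounded solution if and only if $\sup_N\gamma_N<\infty$. In that case Problem \textup{(CL-LQE)} is solvable.
\end{prop}
\begin{proof}
By (A1) and (A2), $F^0$ is comparable to $|x|^2+|u|^2$. Suppose that $\sup_N\gamma_N<\infty$. By \eqref{square}, $K_t^N$ increases with $N$. It is bounded uniformly in $t$ and $N$, as one sees by using the zero control up to the next integer time. Since $K^{N+1}_{t+1}=K_t^N\circ\theta_1$, the limit $K$ is random periodic. The generator is Lipschitz when $K$ ranges over a bounded set. The $L^2$ stability estimate for BSDEs on each period therefore shows that $L^N$ converges and that the limit solves \eqref{ric}.

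Conversely, let $(K,L)$ be a bounded solution. Put $\Theta^*=-R^{-1}(B^\top K+S)$, and let $\Psi$ be the fundamental matrix of $[A+B\Theta^*,C]$. For $X_t=\Psi_{t,s}x$ and $w(t)=\E_s\ip{K_tX_t}{X_t}\ge0$, It\^o's formula gives
\[
w'(t)=-\E_sF^0(t,X_t,\Theta_t^*X_t)\le-\lambda w(t)
\]
for some $\lambda>0$. Hence $\E_s\int_t^\infty(|X|^2+|\Theta^*X|^2)\le ce^{-\lambda(t-s)}|x|^2$, and $\gamma_N$ is bounded. By \eqref{crude}, $\E_s|X_{t+1}|^2\le c\,\E_s\int_t^{t+1}|X|^2$. So $[A+B\Theta^*,C]$ is conditionally stable.

It\^o's formula for $\operatorname{tr}K^2$ gives $\E_t\int_t^{t+1}|L|^2\le c$. Define
\[
f=Kb+C^\top K\sigma+L\sigma+q+(\Theta^*)^\top\rho,\qquad
\eta_t=\E_t\int_t^\infty\Psi_{s,t}^\top f_s\d s.
\]
The Cauchy--Schwarz inequality on unit intervals shows that $\eta\in\B$. By the representation formula for linear BSDEs,
\[
\d\eta=-\big((A+B\Theta^*)^\top\eta+C^\top\zeta+f\big)\d t+\zeta\,\d W
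\]
with $\zeta$ random periodic and locally square integrable. Set $v^*=-R^{-1}(B^\top\eta+\rho)$, so that $(\Theta^*,v^*)\in\mathbb U$.

For any $(\Theta,v)\in\mathbb U$, let $(X,u)$ be the random periodic pair of Proposition \ref{propper}. Apply It\^o's formula to $\ip{KX}{X}+2\ip{\eta}{X}$ on $[0,1]$. The boundary terms have equal means, so
\[
\mathcal E=\E\int_0^1\Big(\big|R^{1/2}(u-\Theta^*X-v^*)\big|^2+\ip{K\sigma}{\sigma}+2\ip{\eta}{b}+2\ip{\zeta}{\sigma}-\ip{Rv^*}{v^*}\Big)\d t.
\]
Thus $(\Theta^*,v^*)$ is optimal.
\end{proof}

In the next proposition the stabilizer may have arbitrary memory. The proof runs the stabilizer of the resampled system and corrects the resulting errors optimally.

\begin{prop}\label{propSE}
Let $A,B,C\in\B^\eps$, and assume \textup{(A3)} and \eqref{SE}. Then $\sup_N\gamma_N<\infty$.
\end{prop}
\begin{proof}
Let $\Theta$ be a stabilizer with closed-loop matrix $\Psi$, and let $\Phi$ be the fundamental matrix of $[A,C]$. Fix integers $N>l\ge1$ and a unit vector $x$. Write
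\[
\mathcal N(X,u)=\Big(\E_0\int_0^N(|X_t|^2+|u_t|^2)\d t\Big)^{1/2}.
\]
On $[0,l]$ put $\bar X_t=\Phi_{t,0}x$ and $\bar u=0$. For $t>l$ put $\bar X_t=\widetilde\Psi_{t,l}\Phi_{l,0}x$ and $\bar u=\widetilde\Theta\bar X$. By \eqref{crude} and \eqref{holder}, $\mathcal N(\bar X,\bar u)\le ce^{c_2l}$ for some $c_2\ge c_1$. After time $l$ this pair satisfies the homogeneous equation with the additional drift and diffusion terms
\[
f=(\widetilde A-A)\bar X+(\widetilde B-B)\bar u,\qquad g=(\widetilde C-C)\bar X.
\]
By \eqref{resample}, $|f|+|g|\le c\eps_l|\bar X|$.

For $l\le k<N$ define $(X^k,u^k)$ as follows. It vanishes up to time $k$. During period $k$ it solves the homogeneous equation with zero control and the additional terms $-f$ and $-g$. After time $k+1$ it solves the homogeneous equation with $u^k=-B^\top\Pi^NX^k$. Since $|\Pi^N_{k+1}|\le\gamma_N^2$, \eqref{square} and \eqref{holder} give
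\[
\mathcal N(X^k,u^k)\le c(1+\gamma_N)\,\eps_l\,e^{c_1l-\lambda(k-l)}.
\]
The sum of $(\bar X,\bar u)$ and all the $(X^k,u^k)$ is a $(\mathscr G_t)$-adapted solution of the homogeneous equation starting from $x$. By \eqref{square}, its $\mathcal N$-norm is at least $\ip{\Pi^N_0x}{x}^{1/2}$. Therefore
\[
\gamma_N\le c\,e^{c_2l}\big(1+\eps_l(1+\gamma_N)\big),
\]
with $c,c_2$ independent of $l$ and $N$. By \eqref{SE} we can fix $l$ with $ce^{c_2l}\eps_l\le1/2$. Then $\gamma_N\le2ce^{c_2l}+1$ for all $N>l$.
\end{proof}

\section{Two stabilizable systems with fading memory}

Both systems are built from independent, identically distributed symbols $Z_k$ in a countable alphabet. We realize $Z_k$ as a fixed function of $|W_k-W_{k-1}|$. During period $k$, the matrices $A$ and $B$ are determined by $(Z_i)_{i\le k}$. The other data are
\begin{equation}\label{data}
\begin{gathered}
n=m=2,\qquad C=0,\qquad\sigma=0,\qquad F=|x|^2+|u|^2,\\
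b_t=\operatorname{sgn}(W_k-W_{k-1})\,e_1\quad\text{for }t\in[k,k+1).
\end{gathered}
\end{equation}
Each system has a family of \emph{legal words}, closed under taking subwords of consecutive symbols. The \emph{age} $a_k\ge0$ is the length of the longest legal word $Z_{k-a+1}\cdots Z_k$. Thus $a_{k+1}\le a_k+1$, and $\min(a_k,l)$ is determined by the last $l$ symbols.

\subsection{The first system}

Let $\mu>0$ and $\eps_l=e^{-\mu l}$. Put
\[
\kappa=48\mu+1,\qquad M=\kappa+1,\qquad G=6M+1,\qquad\Lambda=24G+\kappa.
\]
The alphabet is $\{\mathsf r,\mathsf s,\mathsf g\}$, and each of $\mathsf s,\mathsf g$ has probability $e^{-2\kappa}$. The legal words are $\mathsf s^i\mathsf g^j$ with $i,j\ge0$, so $\PP(a_k\ge l)\le(2e^{-2\kappa})^l$. During period $k$ set
\begin{equation}\label{sys1}
(A,B)=\begin{cases}\big(MI,\ \diag(\eps_{a_k},1)\big)&\text{if }Z_k=\mathsf g,\\(-\Lambda I,\ 0)&\text{otherwise.}\end{cases}
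\end{equation}
The actuator of the first coordinate weakens as the age grows. The stabilizer will compensate by using the second coordinate as an amplifier.

\begin{prop}\label{prop1}
The matrices \eqref{sys1} belong to $\B^\eps$, and a stabilizer exists.
\end{prop}
\begin{proof}
We have $\mathfrak m_1(A)=0$. Replacing $a_k$ by $\min(a_k,l)$ gives $\mathfrak m_l(B)\le\eps_l$ for $l\ge1$.

Take $\Theta=0$ when $Z_k\ne\mathsf g$. Divide each maximal run of $\mathsf g$'s into consecutive cycles, the last of which may be interrupted. For a cycle whose first period has age $a$, put $h=\lceil2\mu a/G\rceil\ge1$. Let $B\Theta$ take the successive values
\[
\begin{pmatrix}0&0\\0&-G\end{pmatrix},\quad
\begin{pmatrix}0&0\\1&0\end{pmatrix},\quad
\begin{pmatrix}0&0\\0&G\end{pmatrix},\quad
\begin{pmatrix}0&-e^{-Gh}\\0&0\end{pmatrix},\quad
\begin{pmatrix}0&0\\0&-G\end{pmatrix}
\]
for $h,1,h,1,2h$ periods respectively. Throughout the cycle $\mu a_k\le\mu(a+6h)\le Gh$, so $e^{-Gh}\le\eps_{a_k}$. Hence $\Theta$ is bounded. It is adapted and random periodic by construction.

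Multiplying the five factors, we find that a complete cycle has the transition matrix
\[
e^{M(4h+2)}\begin{pmatrix}0&-e^{-Gh}\\e^{-Gh}&e^{-2Gh}\end{pmatrix}.
\]
Its norm is at most $2e^{(6M-G)h}\le1$. Any part of a cycle has a transition matrix of norm at most $e^{12Gh}\le e^{24\mu a+12G}$.

Let $\ell$ be the number of $k\in[0,N)$ with $Z_k\ne\mathsf g$. The other indices in $[0,N)$ form at most $\ell+1$ runs. Each run contains at most two incomplete cycles, so a run ending at $k$ contributes a factor at most $e^{48\mu a_k+24G}$. The longest legal words ending at these indices $k$ are disjoint and lie in $[-a_{-1},N)$. Thus the closed-loop matrix satisfies
\[
|\Psi_{N,0}|\le\exp\big(48\mu(a_{-1}+N)+24G-\kappa\ell\big).
\]
Here $a_{-1}$ and $\ell$ are independent, $\E e^{96\mu a_{-1}}<\infty$, and $\E e^{-2\kappa\ell}\le(2e^{-2\kappa})^N$. It follows that $\E|\Psi_{N,0}|^2\le c(2e^{-2})^N$.
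\end{proof}

\subsection{The second system}

Let $\eps$ be a rate for which \eqref{DC} fails. Replacing $\eps_l$ by $\min(\eps_l,1/(l+1))$ keeps the series convergent and does not enlarge $\B^\eps$. So we assume $\eps_l\le1/(l+1)$. Put
\[
H=64\cdot642,\qquad r_j=\big\lceil\log(1/\eps_{H2^{j+1}})\big\rceil\ge1.
\]
Grouping the series into dyadic blocks gives $\sum_jr_j2^{-j}<\infty$. Fix $j_0\ge3$ with $\sum_{j\ge j_0}r_j2^{-j}\le10^{-4}$, and define
\[
\mathcal R_j=\{l2^j-i:\ l\ge1,\ 1\le i\le r_j\},\qquad\mathcal R=\bigcup_{j\ge j_0}\mathcal R_j,\qquad a_*=H2^{j_0+1}.
\]

The symbols are $Z_k=(\xi_k,\nu_k)$. The two components are independent, $\xi_k$ is a fair sign, and $\PP(\nu_k=j)=2^{-j-1}$ for $j\ge0$. Let $\ord_2$ denote the $2$-adic valuation. A word $(\xi_i,\nu_i)_i$ is legal if there is an integer $s$ such that, for each of its indices,
\[
s+i\ge1,\qquad\nu_i=\ord_2(s+i),\qquad\xi_i=-1\ \text{ whenever }s+i\in\mathcal R.
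\]
Along a legal word the indicators of $\{\nu_i=0\}$ alternate. Hence
\begin{equation}\label{agetail}
\PP(a_k\ge l)\le2^{1-l}.
\end{equation}

Put $\alpha_k=640\,\xi_k$ if $a_k\ge a_*$, and $\alpha_k=-640$ otherwise. Define
\[
\mathsf T_k=\exp\begin{pmatrix}\alpha_k&0\\1&0\end{pmatrix}=\begin{pmatrix}e^{\alpha_k}&0\\(e^{\alpha_k}-1)/\alpha_k&1\end{pmatrix}.
\]
We say that $k$ has \emph{level} $j$ if $H2^j\le a_k<H2^{j+1}$. We call $k$ a \emph{correction time} if it has a level $j\ge j_0$ and $\nu_k\ge j$. At such a time put
\[
w_k=2^{j-3},\qquad U=\mathsf T_{k-1}\cdots\mathsf T_{k-w_k},\qquad\delta_k=U_{11}/U_{21}.
\]
At all other times put $\delta_k=0$. During period $k$ set
\begin{equation}\label{sys2}
B_t=\eps_{a_k}I,\qquad
A_t=-634I+\begin{cases}2\begin{pmatrix}0&-\delta_k\\0&0\end{pmatrix},&k\le t<k+\frac12,\\[12pt]
2\begin{pmatrix}\alpha_k&0\\1&0\end{pmatrix},&k+\frac12\le t<k+1.\end{cases}
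\end{equation}
A correction cancels the recent growth of the first coordinate. The negative signs which precede it in a legal word make the required perturbation small.

\begin{prop}\label{prop2}
We have $0\le\delta_k\le\eps_{a_k}$. The matrices \eqref{sys2} belong to $\B^\eps$, and $[A,0]$ is stable.
\end{prop}
\begin{proof}
Let $k$ be a correction time of level $j$. By legality, $\xi_{k-i}=-1$ for $1\le i\le r_j$, and $r_j\le w_k$. The matrix $U$ is the flow of $\dot x=\alpha x$, $\dot y=x$. Consequently
\[
U_{21}\ge U_{11}\int_0^{r_j}e^{640t}\d t\ge U_{11}e^{r_j},
\]
and $0<\delta_k\le e^{-r_j}\le\eps_{a_k}$.

Each $\alpha_i$ is determined by the last $a_*$ symbols at time $i$. For $l\ge2a_*$, the variable $\delta_k\mathbf 1_{\{a_k<l\}}$ is therefore determined by the last $l$ symbols, since $w_k<l/2$ when $a_k<l$. Thus $\mathfrak m_l(A)\le2\eps_l$ for these $l$. Also $\mathfrak m_l(B)\le\eps_l$.

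For stability, let $\|\cdot\|$ be the maximum absolute column sum, and put
\[
\mathsf S_k=\begin{pmatrix}1&-\delta_k\\0&1\end{pmatrix},\qquad
P_{k',k}=e^{634(k'-k)}\Phi_{k',k}=\mathsf T_{k'-1}\mathsf S_{k'-1}\cdots\mathsf T_k\mathsf S_k.
\]
We have $\|\mathsf S_k\|\le e$ and $\|\mathsf T_k\|\le e^{641}$, and $\|\mathsf T_k\|=1$ if $\alpha_k<0$. Take $h=1$ if $a_k<a_*$, and $h=2^{j+2}$ if $k$ has level $j>j_0$. We claim that
\begin{equation}\label{potential}
\log\|P_{k+h,k}\|+\tfrac14a_{k+h}\le633h+\tfrac14a_k.
\end{equation}
This is clear if $a_k<a_*$. Otherwise $642h=H2^j/16\le a_k/16$, which proves \eqref{potential} when $a_{k+h}\le\frac34a_k$.

It remains to treat $a_{k+h}>\frac34a_k$. In this case the word on $[k,k+h]$ is legal, say with shift $s$. For $i\in[k,k+h]$ we have $a_{k+h}-h\le a_i\le a_k+h$, so $i$ has level $j-1$, $j$ or $j+1$. Every correction time $i$ in this interval therefore satisfies $2^{j-1}\mid s+i$, and every $i$ with $2^{j+1}\mid s+i$ is a correction time.

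Choose $i$ of the latter kind in $[k+2^j,k+3\cdot2^j)$. Then $w=w_i$ satisfies $h/64\le w\le2^{j-2}$. The interval $[i-w,i+w)$ lies in $[k,k+h)$ and contains no other correction time. With $U=\mathsf T_{i-1}\cdots\mathsf T_{i-w}$ and $U'=\mathsf T_{i+w-1}\cdots\mathsf T_i$, the choice of $\delta_i$ gives
\[
P_{i+w,i-w}=U'\mathsf S_iU=\begin{pmatrix}0&-\delta_iU'_{11}\\U_{21}&1-\delta_iU'_{21}\end{pmatrix}.
\]
This block covers $2w$ periods, but its norm is at most $\max(\|U\|,1+\|U'\|)\le e^{642w}$. Hence $\log\|P_{k+h,k}\|\le642(h-w)\le632h$. Since $a_{k+h}\le a_k+h$, \eqref{potential} follows.

Iterate \eqref{potential} from time $0$, and let $k$ be the last time reached which does not exceed a given integer $N$. Either $k=N$, or $a_k\ge a_*$ and $\log\|P_{N,k}\|\le642h\le a_k/4$. In both cases $\|\Phi_{N,0}\|\le e^{a_0/4-N}$. By \eqref{agetail}, $\E e^{a_0/2}<\infty$, so $[A,0]$ is stable.
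\end{proof}

\subsection{Expensive histories}

In both systems, during period $k$,
\begin{equation}\label{weak}
|A_t^{12}|+|e_1^\top B_t|\le3\eps_{a_k}.
\end{equation}
We now exhibit histories in which a long quiet stretch is followed by growth. For the second system we set $\kappa=2$.

\begin{lem}\label{lemhist}
For each system and infinitely many $N$, there are symbols $(z_i)_{i\ge-N}$ such that $\PP(Z_i=z_i,\ 1\le i\le k)\ge e^{-2\kappa k}$ for all $k\ge1$. Moreover, for $k>-N$, the following hold on $\{Z_i=z_i,\ -N\le i\le k\}$.
\begin{enumerate}
\item[(i)] $a_k=N+k$.
\item[(ii)] If $k<0$, then $\ip{A_ty}{y}\le-|y|^2$ for all $y$ and $|B_t|\le\eps_{a_k}$ during period $k$. If $k=0$, then $|B_0^{-1}|\le1/\eps_N$.
\item[(iii)] $\int_0^tA_s^{11}\d s\ge(\kappa+1)t-c$ for $0\le t\le k$, with $c$ independent of $N$ and $k$.
\end{enumerate}
\end{lem}
\begin{proof}
For the first system take $z_{-N}=\mathsf r$, then $z_i=\mathsf s$ for $-N<i<0$, and $z_i=\mathsf g$ for $i\ge0$.

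For the second, let $N=2^J\ge a_*$. Take $z_{-N}=(-1,0)$ and $z_i=(\xi_i,\ord_2(N+i))$ for $i>-N$, where $\xi_i=1$ exactly when $i\ge1$ and $N+i\notin\mathcal R$. The word starting at $-N+1$ is legal. The word starting at $-N$ is not, because it begins with two symbols having $\nu=0$. This gives (i), and (ii) follows from \eqref{sys2}. Legendre's formula gives $\sum_{i=1}^k\ord_2(N+i)\le k$, so the probability in question is at least $8^{-k}$.

For $j\ge j_0$, the set $\mathcal R_j$ does not meet $[N,N+2^{j-2})$. Indeed $r_j\le2^{j-3}$, and either $2^j$ divides $N$ or $N\le2^{j-1}$. For $k\ge2^{j-2}$, it has at most $r_j\lceil k2^{-j}\rceil\le4kr_j2^{-j}$ points in $[N,N+k)$. Thus at most $1+4\cdot10^{-4}k$ of $\alpha_0,\dots,\alpha_{k-1}$ are negative, and
\[
\int_0^kA_s^{11}\d s=\sum_{i=0}^{k-1}(\alpha_i-634)\ge5k-1280.
\]
Since $A$ is bounded, (iii) follows.
\end{proof}

For these $N$ put $\Omega_N=\{Z_i=z_i,\ -N\le i\le0\}$.

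\begin{lem}\label{lemcost}
Let $(X,u)$ be an adapted solution of $\dot X=AX+Bu$ on $[0,\infty)$ with $\sup_t\|X_t\|_2<\infty$. For both systems, the first coordinate of $X_0$ satisfies, a.s.\ on $\Omega_N$,
\begin{equation}\label{expensive}
|X_0^1|^2\le c\,\eps_{a_0}^2\,\E_0\int_0^\infty e^{-t}\big(|X_t|^2+|u_t|^2\big)\d t,
\end{equation}
with $c$ independent of $N$. For the first system this holds a.s.\ on all of $\Omega$, and hence with any integer as the initial time.
\end{lem}
\begin{proof}
Let $E_k=\{Z_i=z_i,\ 1\le i\le k\}$ and $y_t=(|X_t|^2+|u_t|^2)^{1/2}$. On $\Omega_N\cap E_k$, variation of constants in the first coordinate, \eqref{weak} and Lemma \ref{lemhist} give
\[
|X_0^1|\le c\,e^{-(\kappa+1)k}|X_k|+c\,\eps_{a_0}\int_0^ke^{-(\kappa+1)t}y_t\,\d t.
\]
Multiply by $\mathbf 1_{E_k}/\PP(E_k)$ and apply $\E_0$. For $t\le k$ and $i=\lceil t\rceil$, the symbols after $i$ are independent of $\F_i$. Therefore
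\[
\frac{\E_0(y_t\mathbf 1_{E_k})}{\PP(E_k)}=\frac{\E_0(y_t\mathbf 1_{E_i})}{\PP(E_i)}\le e^{\kappa(t+1)}(\E_0y_t^2)^{1/2}.
\]
Treating $X_k$ in the same way, we obtain on $\Omega_N$
\[
|X_0^1|\le c\,e^{-k}(\E_0|X_k|^2)^{1/2}+c\,\eps_{a_0}\int_0^\infty e^{-t}(\E_0y_t^2)^{1/2}\d t.
\]
The first term tends to $0$ in $L^2$, and the Cauchy--Schwarz inequality gives \eqref{expensive}. In the first system, on $E_k$ we have $a_i=a_0+i$ for $0\le i\le k$, and (iii) holds whatever the past is. So the restriction to $\Omega_N$ is not needed there.
\end{proof}

\section{The nonexistence of optimal controls and the sharp thresholds}

On $\Omega_N$, a unit displacement of the first coordinate costs at least of order $\eps_N^{-2}$. We show that an optimal bounded feedback would make this cost $O(\eps_N^{-1})$.

\begin{prop}\label{propno}
For each of the systems \eqref{sys1} and \eqref{sys2}, with the data \eqref{data}, Problem \textup{(CL-LQE)} has a finite value and is not solvable.
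\end{prop}
\begin{proof}
The value is finite because $F\ge0$ and $\mathbb U\ne\emptyset$. Suppose that $(\Theta,v)$ is optimal. Let $(X,u)$ be its random periodic pair and $\Psi$ its closed-loop matrix. Constants below may depend on $(\Theta,v)$, but not on $N$.

\emph{Step 1: the adjoint process.} Define
\[
Y_t=\E_t\int_t^\infty\Psi_{s,t}^\top(X_s+\Theta_s^\top u_s)\d s.
\]
By Lemma \ref{lemp} and Proposition \ref{propper}, $Y$ is random periodic and bounded in $L^{r'}$ for some $r'>1$. Adding $w\in\B$ to $v$ adds $\int_{-\infty}^t\Psi_{t,s}B_sw_s\d s$ to $X_t$. Differentiate \eqref{oneperiod} in the direction $w$, and use Fubini's theorem and periodicity. This gives $\E\int_0^1\ip{u+B^\top Y}{w}\d t=0$, so $u=-B^\top Y$ almost everywhere.

The process $\Psi_{t,0}^\top Y_t+\int_0^t\Psi_{s,0}^\top(X_s+\Theta_s^\top u_s)\d s$ is a continuous $L^{r'}$ martingale. Since $C=0$, both $\Psi_{t,0}$ and its inverse are absolutely continuous and bounded on bounded intervals. Using $u=-B^\top Y$, we obtain
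\begin{equation}\label{adjoint}
\d Y=-(A^\top Y+X)\d t+\d\mathcal M,\qquad t\ge0,
\end{equation}
where $\mathcal M$ is a continuous $L^{r'}$ martingale. The matrix $B$ is constant on each period, $X$ and $Y$ are continuous, and $|u|\le c(1+|X|)$. Hence at every integer $k$,
\begin{equation}\label{foc}
|B_k^\top Y_k|\le c(1+|X_k|).
\end{equation}

\emph{Step 2: integrability.} Put $D_k=\diag(\eps_{a_k},1)$ for the first system and $D_k=I$ for the second. We claim that $D_0Y_0\in L^2$.

For the second system, $\log(1/\eps_l)\le l\sum_{i\ge l}i^{-2}\log(1/\eps_i)=o(l)$. By \eqref{agetail}, $1/\eps_{a_0}$ has all moments. The claim follows from \eqref{foc}, since $X_0\in L^r$ with $r>2$.

For the first system, $D_k=B_k$ if $Z_k=\mathsf g$. Otherwise \eqref{adjoint} gives
\[
Y_k=\E_k\Big(e^{-\Lambda}Y_{k+1}+\int_k^{k+1}e^{-\Lambda(t-k)}X_t\d t\Big).
\]
We have $\eps_{a_k}\le e^\mu\eps_{a_{k+1}}$, and $|X_t|\le c(1+|X_k|)$ during period $k$. So in either case
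\[
|D_kY_k|\le c(1+|X_k|)+e^{\mu-\Lambda}\E_k|D_{k+1}Y_{k+1}|.
\]
Iterate this inequality. The remainder tends to $0$ in $L^1$, because $\mu<\Lambda$. We get
\[
|D_0Y_0|\le c\sum_{k\ge0}e^{(\mu-\Lambda)k}\E_0(1+|X_k|)\in L^2.
\]

\emph{Step 3: reversing one disturbance.} Let $\iota:\Omega\to\Omega$ change the sign of the Brownian increments in $[-2,-1]$. It preserves $\PP$, each $\F_t$ and every symbol $Z_k$, hence also $A$, $B$ and $D_k$. It changes the sign of $b$ on $[-1,0)$ and leaves $b$ unchanged elsewhere. Write $\widehat X=X-X\circ\iota$, and define $\widehat u$, $\widehat Y$ and $\widehat{\mathcal M}$ likewise.

Fix $r_0$ with $\PP(|X_0|\le r_0)>0$. For $N\ge3$ as in Lemma \ref{lemhist}, set
\[
\Gamma=\Omega_N\cap\{|X_{-N-1}|\le r_0\}.
\]
This event belongs to $\F_0$ and is $\iota$-invariant. It has positive probability by independence. On $\Gamma$, during each period $k$ with $-N<k<0$,
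\[
\frac{\d}{\d t}|X_t|\le-|X_t|+c\,\eps_{N+k}(1+|X_t|)+1.
\]
We have $c\eps_{N+k}\le1/2$ except for a number of periods bounded independently of $N$. Thus $|X|\le c$ on $[-N-1,0]$, and the same holds for $X\circ\iota$. By \eqref{foc} and Lemma \ref{lemhist}(ii),
\begin{equation}\label{upper}
|\ip{\widehat Y_0}{\widehat X_0}|\le c\,\eps_N^{-1}\qquad\text{on }\Gamma.
\end{equation}
Next, $\widehat X_{-2}=0$. On $\Gamma$ and for $t\in[-2,0]$, \eqref{weak} gives
\[
\frac{\d}{\d t}\widehat X_t^1=A_t^{11}\widehat X_t^1+2\operatorname{sgn}(W_{-1}-W_{-2})\mathbf 1_{[-1,0)}(t)+O(\eps_{N-2}).
\]
So for large $N$,
\begin{equation}\label{lower}
|\widehat X_0^1|\ge e^{-\|A\|_\infty}\qquad\text{on }\Gamma.
\end{equation}

\emph{Step 4: the contradiction.} For $t\ge0$, the pair $(\widehat X,\widehat u)$ solves the homogeneous equation and $\widehat u=-B^\top\widehat Y$. By \eqref{adjoint},
\[
\d\ip{\widehat Y}{\widehat X}=-(|\widehat X|^2+|\widehat u|^2)\d t+\ip{\widehat X}{\d\widehat{\mathcal M}}.
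\]
The process $\mathbf 1_\Gamma\widehat X$ has a deterministic bound on each $[0,k]$, so the last term contributes zero mean on $\Gamma$. Put $\phi(t)=\E\mathbf 1_\Gamma(|\widehat X_t|^2+|\widehat u_t|^2)$, which is a bounded function. Then
\begin{equation}\label{energy}
\E\mathbf 1_\Gamma\ip{\widehat Y_0}{\widehat X_0}=\int_0^k\phi(t)\d t+\E\mathbf 1_\Gamma\ip{\widehat Y_k}{\widehat X_k}.
\end{equation}
Gronwall's inequality, applied backward in time, gives $|\widehat X_k|^2\le c\int_k^{k+1}(|\widehat X|^2+|\widehat u|^2)$. For the first system we also apply Lemma \ref{lemcost} at time $k$. With Step 2, for both systems,
\[
\big|\E\mathbf 1_\Gamma\ip{\widehat Y_k}{\widehat X_k}\big|\le2\|D_0Y_0\|_2\,\|\mathbf 1_\Gamma D_k^{-1}\widehat X_k\|_2\le c\Big(\int_k^\infty e^{-(t-k)}\phi(t)\d t\Big)^{1/2}.
\]
The right side is bounded in $k$, so \eqref{energy} shows that $\phi$ is integrable. The right side then tends to $0$. Let $k\to\infty$ in \eqref{energy}, and use Lemma \ref{lemcost}, \eqref{lower} and \eqref{upper}. We get
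\[
c^{-1}\eps_N^{-2}\,\PP(\Gamma)\le\int_0^\infty\phi(t)\d t\le c\,\eps_N^{-1}\,\PP(\Gamma).
\]
This is impossible for large $N$, because $\eps_N\to0$.
\end{proof}

We can now state the two thresholds. In both theorems the dimensions $n$ and $m$ are arbitrary, and no memory condition is placed on $b,\sigma,Q,S,R,q,\rho$.

\begin{thm}\label{thmSE}
For a rate $\eps$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\liminf_{l\to\infty}\eps_l^{1/l}=0$.
\item[(ii)] For all data satisfying \textup{(A1)--(A3)} with $A,B,C\in\B^\eps$, equation \eqref{ric} has a bounded solution.
\item[(iii)] For all such data, Problem \textup{(CL-LQE)} is solvable.
\end{enumerate}
If \textup{(i)} fails, then \textup{(ii)} and \textup{(iii)} fail for a system with the data \eqref{data}. Restricted to $n=1$, both hold whenever $\eps_l\to0$.
\end{thm}
\begin{proof}
Propositions \ref{propSE} and \ref{propver} give (i)$\Rightarrow$(ii)$\Rightarrow$(iii). If (i) fails, there is $\mu>0$ with $\eps_l\ge e^{-\mu l}$ for all $l\ge1$. By Proposition \ref{prop1}, the first system with this $\mu$ satisfies the hypotheses of (ii). It is not solvable by Proposition \ref{propno}, so it has no bounded Riccati solution by Proposition \ref{propver}.

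Let $n=1$ and let $\Theta$ be a stabilizer. Put $\Theta'=-\|\Theta\|_\infty B^\top/|B|$, with $\Theta'=0$ where $B=0$. Then
\[
A+B\Theta'=A-\|\Theta\|_\infty|B|\le A+B\Theta.
\]
By the exponential formula $\Theta'$ is a stabilizer, and $A+B\Theta'\in\B^\eps$. If $\eps_l\to0$, Proposition \ref{propDC} shows that this closed loop is conditionally stable. Hence $\gamma_N$ is bounded by \eqref{square}, and Proposition \ref{propver} applies.
\end{proof}

\begin{thm}\label{thmDC}
For a rate $\eps$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\sum_{l\ge1}l^{-2}\log(1/\eps_l)=\infty$.
\item[(ii)] Every stable pair $[A,C]$ with $A,C\in\B^\eps$ is conditionally stable.
\item[(iii)] For all data satisfying \textup{(A1)} and \textup{(A2)} with $A,B,C\in\B^\eps$ and with a stabilizer in $\B^\eps$, equation \eqref{ric} has a bounded solution.
\item[(iv)] For all such data, Problem \textup{(CL-LQE)} is solvable.
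\end{enumerate}
If \textup{(i)} fails, then \textup{(ii)--(iv)} fail for a system with the data \eqref{data} for which $\Theta=0$ is a stabilizer.
\end{thm}
\begin{proof}
Proposition \ref{propDC} gives (i)$\Rightarrow$(ii). If $\Theta\in\B^\eps$ is a stabilizer, then $A+B\Theta\in\B^\eps$. Conditional stability of this closed loop bounds $\gamma_N$ by \eqref{square}. So Proposition \ref{propver} gives (ii)$\Rightarrow$(iii)$\Rightarrow$(iv). If (i) fails, the second system violates (iv), by Propositions \ref{prop2} and \ref{propno}. The preceding argument with $\Theta=0$ shows that it also violates (iii) and (ii).
\end{proof}

\begin{rmk}
Exponential rates lie between the two thresholds. The first system has exponentially fading memory and is stabilizable, yet by Theorem \ref{thmDC} none of its stabilizers has exponentially fading memory. In both systems the matrices $\Pi_0^N$ are bounded in $L^1$, because a stabilizer exists, but they are unbounded in $L^\infty$.
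\end{rmk}

\end{document}
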